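# How Precise Must Certainty Factors Be? Sharp Bounds for Tree-Structured Inference Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how errors in certainty factors accumulate in a tree-structured inference net of binary propositions. Call a rule *balanced* if the absence of its evidence counts against the hypothesis exactly as much as the presence counts for it. Suppose that a net has $n$ balanced rules and that each certainty factor $\theta$ is wrong by at most $\varepsilon|\theta|(1-|\theta|)$. It is shown that the root-mean-square error of the conclusion is $O(\varepsilon\log n)$, with a constant that does not depend on the shape of the net or the strengths of its rules. If the errors are independent and unbiased, the bound improves to $O(\varepsilon\sqrt{\log n})$. Both bounds are sharp whenever they are below 1. It follows that $\Theta(\log\log n)$ bits per rule are necessary and sufficient for a fixed small error. Balance is essential: if any fixed imbalance is allowed, the worst error for large $n$ has order $\min\{1,\varepsilon\sqrt n\}$.

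## Introduction

Heckerman [1] gave certainty factors a probabilistic meaning and derived combination functions that propagate them exactly through a tree. His analysis left a puzzle. MYCIN's numbers had been elicited without an operational definition, yet the system performed well, and coarsening them had little effect [2]. He suggested that fine numerical detail might be unimportant and proposed a study of systematic violations.

There is good reason to doubt that the detail is unimportant. A conclusion may depend on thousands of rules. Experts' errors are often systematic, so they need not cancel. A single rule attenuates the error in its premise, but it attenuates the evidence too, and parallel combination then amplifies both.

In this paper we settle the question for trees, up to constant factors. For balanced rules, the net must be exponentially large in $1/\varepsilon$ before errors of size $\varepsilon$ matter. For unbalanced rules, size of order $1/\varepsilon^2$ can be enough.

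## Previous Work

Insensitivity to imprecision has also been observed in belief networks [3,4]. Chan and Darwiche [5] bound the effect of one parameter on any query. Adding their bounds over all rules gives $O(\varepsilon n)$, and a standard relative entropy argument, recalled below, gives $O(\varepsilon\sqrt n)$ on average over the evidence. We know of no better earlier bound that holds on all balanced trees. Ihler, Fisher and Willsky [6] bound message errors by a contraction argument, which prevents growth with depth when the rules are weak relative to the branching.

A balanced net is the broadcast process on a tree studied by Evans, Kenyon, Peres and Schulman [7]. Robustness to random noise at the leaves was proved at high signal-to-noise ratio by Mossel, Neeman and Sly [8], and at all ratios by Yu and Polyanskiy [9]. Hopkins and Li [10] allow certain adversarial corruptions of the leaves. These results concern regular or Galton–Watson trees whose internal parameters are known. Mossel, Roch and Sly [11] estimate hidden states with inexact parameters in order to learn a tree. Jain, Koehler, Liu and Mossel [12] show that finite message alphabets shift the reconstruction threshold.

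We borrow two ideas. Comparing a discrepancy with the effect of a little extra noise, and showing that branching strictly improves the comparison, comes from [7,9]. Our inequality for $V$ in Lemma 1 is an infinitesimal form of their "stringy tree" lemma. The use of Bhattacharyya-type quantities for such recursions appears in [8,13].

## Inference nets with imprecise certainty factors

A *net* is a finite rooted tree with a proposition $\sigma_v=\pm1$ at each vertex. The root is the hypothesis and has prior probability $1/2$. Each other proposition is drawn given its parent, independently of the other draws. The leaves are observed and are called *findings*. The edge from $v$ to its parent is *rule* $v$.

We use the interpretation $\Delta_1$ of [1], in which evidence with likelihood ratio $\mathrm{LR}$ has certainty factor $(\mathrm{LR}-1)/(\mathrm{LR}+1)$. Rule $v$ is *balanced*, with certainty factor $\theta_v\in(-1,1)$, if $\sigma_v$ agrees with its parent with probability $(1+\theta_v)/2$ for either value of the parent. Then $\Delta_1(H,E)=-\Delta_1(H,{\sim}E)=\theta_v$.

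In a net of balanced rules, the combination functions of [1] reduce to

$$x_p=\tanh\sum_{v\text{ child of }p}\operatorname{artanh}(\theta_vx_v),\qquad x_v=\sigma_v\text{ at a leaf}.\tag{1}$$

Here $x_v$ is the conditional mean of $\sigma_v$ given the findings in its subtree. An imprecise system computes instead

$$z_p=\tanh\sum_{v\text{ child of }p}\operatorname{artanh}\big((1+e_v)\theta_vz_v\big),\qquad z_v=\sigma_v\text{ at a leaf}.\tag{2}$$

Give each rule an independent random seed. The error $e_v$ may depend on the seed of rule $v$, on the seeds below it, and on the findings in the subtree of $v$. It must be unchanged when all these findings are negated. Write $\bar e_v$ for its average over the seed of rule $v$. We call (2) a *$(\beta,\varepsilon)$-propagation* if

$$|e_v|\le\varepsilon(1-|\theta_v|),\qquad|\bar e_v|\le\beta(1-|\theta_v|).\tag{3}$$

Arbitrary fixed errors of assessment correspond to $\beta=\varepsilon$, and independent unbiased errors to $\beta=0$. Condition (3) asks for relative accuracy in both $|\theta|$ and $1-|\theta|$. The second requirement is needed, as a long chain of nearly categorical rules shows.

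The *error* of a propagation is $(\mathbb E(z-x)^2)^{1/2}$, where $x$ and $z$ are the values at the root. For (2), symmetry makes this the same given $H$ as given ${\sim}H$, so the prior is immaterial.

## Overview of results

We write $\lesssim$ and $\asymp$ for inequality and equality up to absolute constant factors.

**Theorem 1.** *Let $n\ge16$ and $0\le\beta\le\varepsilon\le1/2$. The supremum of the error, over all balanced nets with at most $n$ rules and all $(\beta,\varepsilon)$-propagations, is*

$$\asymp\ \min\{1,\ \beta\log n+\varepsilon\sqrt{\log n}\}.$$

*Moreover, any procedure that is given only the tree, the findings, and certainty factors accurate to within $\beta|\theta|(1-|\theta|)$ has error $\gtrsim\min\{1,\beta\log n\}$ on some such net.*

**Corollary.** *Let $n\ge16$, and let $\eta>0$ be below a suitable absolute constant. Certainty factors can be rounded to a fixed scale of $O(\eta^{-1}\log n\,\log(n/\eta))$ values so that every balanced net with at most $n$ rules has error at most $\eta$. Any fixed rounding with this property needs $\gtrsim\eta^{-1}\log n$ values.*

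A general rule has $\Delta_1(H,E)=\theta^+$ and $\Delta_1(H,{\sim}E)=-\theta^-$, where we take $\theta^\pm\in(0,1)$.

**Theorem 2.** *Consider nets with at most $n$ general rules, each $\theta^\pm$ being assessed to within $\varepsilon\theta^\pm(1-\theta^\pm)$, where $\varepsilon\le1/2$.*

*(a) Exact propagation of the assessed values has error $\lesssim\min\{1,\varepsilon\sqrt n\}$.*

*(b) Let $0<\iota\le1/2$, and let $n\iota^2$ exceed a suitable absolute constant. Every procedure that uses the assessed values in place of the true ones has error $\gtrsim\iota\min\{1,\varepsilon\sqrt n\}$ on some net whose rules all satisfy $1\le\theta^-/\theta^+\le(1+\iota)/(1-\iota)$.*

Most of the work goes into the upper bound of Theorem 1. Mean-square error is unsuitable for an induction, because systematic errors from different branches interact. We therefore control a signed error as well. This leads to a notion of accuracy that both exact combination functions preserve with no loss. Errors then accumulate only along paths, and only a logarithmic portion of any path matters.

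## Messages

A *message* is a pair of random variables $(x,z)$, the exact and the computed certainty factor, taking values in a compact subset of $(-1,1)$. The underlying probability space has a measure-preserving involution, negation of the findings, under which both are odd. Put

$$u=\operatorname{artanh}x,\qquad w=\operatorname{artanh}z,\qquad\delta=w-u,\qquad d\mu=\operatorname{sech}u\,d\mathbb P.$$

The laws given the hypothesis and given its negation are $e^{\pm u}\mu$. By conditional independence, *parallel combination* of two messages is therefore

$$\mu=\mu_1\otimes\mu_2,\qquad u=u_1+u_2,\qquad w=w_1+w_2.$$

Exact *sequential combination* replaces $(x,z)$ by $(\theta x,\theta z)$ and leaves $\mathbb P$ unchanged.

Throughout, $t$ is real and $y=\tanh t$. One may think of $t$ as evidence arriving from elsewhere in the net. The exact message is described by

$$B=\int d\mu,\qquad I=\mathbb Ex^2,\qquad Y=\int x^2d\mu,\qquad J=\mathbb Ex^2(1-x^2),$$

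$$Q(t)=\operatorname{sech}t\ \mathbb E\frac{x^2}{1-x^2y^2}=\int\sinh^2u\,\operatorname{sech}(u+t)\,d\mu,$$

$$V(t)=\operatorname{sech}^3t\ \mathbb E\frac{x^2}{(1-x^2y^2)^2}=\frac12\int\big[\sinh^2u+\sinh u\cosh u\tanh(u+t)\big]\operatorname{sech}(u+t)\,d\mu.$$

Its error is described by

$$M(t)=\operatorname{sech}t\ \mathbb E\frac{z-x}{1+zy}=\int\sinh\delta\,\operatorname{sech}(w+t)\,d\mu,$$

$$N(t)=\operatorname{sech}^3t\ \mathbb E\frac{(z-x)^2}{(1+xy)(1+zy)^2}=\int\sinh^2\delta\,\operatorname{sech}(u+t)\operatorname{sech}^2(w+t)\,d\mu,$$

$$W=\int\sinh^2\delta\,d\mu.$$

The paired expressions agree by the addition formulas and symmetry. The function $M$ is odd, and $N(0)=\mathbb E(z-x)^2$. Also $J\le Y\le\sqrt{IJ}$, $J\le I(1-I)$ and $B\le\sqrt{1-I}$.

Constants will be fixed in the order $K_0,\Lambda,R_0,\lambda_0,R,c_0,r_0,K_1,A,\lambda,K_2,\rho_0$. In Lemmas 1–6, implied constants do not depend on $A$ or on later constants unless this is stated.

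## Yardsticks for error

For any quantity $F(t)$ attached to a message, define its *surplus* under parallel combination by

$$\mathcal SF(t)=F(t)-\int F_1(t+u_2)\,d\mu_2-\int F_2(t+u_1)\,d\mu_1.$$

Unsubscripted quantities belong to the combined message. If $F$ has no argument, $\mathcal SF=F-F_1B_2-F_2B_1$. If it has two, both are shifted.

**Lemma 1.** *There are constants $K_0,\Lambda\ge2$ such that, with $\varphi=I(1+I)^\Lambda$:*

*(a) $\mathcal SQ\ge4y^2\operatorname{sech}t\,J_1J_2$ and $\mathcal SV\ge2\operatorname{sech}^3t\,J_1J_2$.*

*(b) $\mathcal SI\ge\frac14I_1I_2-K_0J_1J_2$ and $\mathcal S\varphi\ge\frac14I_1I_2+K_0J_1J_2$.*

*(c) $|\mathcal SJ|+|\mathcal SY|\lesssim Y_1Y_2$.*

*Proof.* Let $\mathbb E_\otimes$ denote expectation under $\mathbb P_1\otimes\mathbb P_2$.

(a) We have

$$\sinh^2u-\sinh^2u_1-\sinh^2u_2=2\sinh u_1\sinh u_2\cosh u,$$
$$\sinh2u-\sinh2u_1-\sinh2u_2=4\sinh u_1\sinh u_2\sinh u.$$

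Substituting and taking even parts gives

$$\mathcal SQ=2\operatorname{sech}t\ \mathbb E_\otimes\frac{x_1x_2}{1-x^2y^2},\qquad\mathcal SV=\operatorname{sech}^3t\ \mathbb E_\otimes\frac{x_1x_2\,x^2(1+x^2y^2)}{(1-x^2y^2)^2}.$$

Expand in powers of $x^2$. Each $\mathbb E_\otimes x_1x_2x^{2k}$ is nonnegative, since $|x|$ is larger when $x_1$ and $x_2$ agree in sign. With $i=x_1^2$ and $j=x_2^2$,

$$\mathbb E_\otimes x_1x_2x^2=\mathbb E_\otimes\frac{2ij(1-i)(1-j)}{(1-ij)^2}\ge2J_1J_2.$$

(b) We have $I=\mathbb E_\otimes\Phi(i,j)$, where $\Phi=1-(1-i)(1-j)/(1-ij)$. Put $p=\sqrt{1-i}$, $q=\sqrt{1-j}$ and $m=\min(p,q)$. Then, for large $K_0$,

$$\Phi-iq-jp=ij\Big[\frac1{1+p}+\frac1{1+q}-1-\frac{p^2q^2}{1-ij}\Big]\ge ij\big(\tfrac12-m-m^2\big)\ge ij\big(\tfrac14-K_0p^2q^2\big).$$

Taking expectations gives the first claim.

For the second, assume $I_1\ge I_2$ and now put $p=\sqrt{1-I_1}$. Since $\Phi$ is convex in each argument, $I\ge\Phi(I_1,I_2)\ge I_1+I_2p^4$. As a function of $I$, $\varphi$ is increasing and convex, and $I\varphi'/\varphi\ge1+\Lambda I/2$. Also $B_2\le1-I_2/2$, $B_1\le p$ and $\varphi_2\le\varphi_1I_2/I_1$. Hence

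$$\mathcal S\varphi\ge\frac{\varphi_1I_2}{I_1}\Big[\Big(1+\frac{\Lambda I_1}2\Big)p^4+\frac{I_1}2-p\Big]\ge\frac{\varphi_1I_2}2(1-3p+\Lambda p^4),$$

where we used $p-p^4\le\frac32pI_1$. Choose $\Lambda$ so that $1-3p+\Lambda p^4\ge\frac12+2K_0p^2$ on $[0,1]$. The claim follows from $\varphi_1\ge I_1$ and $J_1J_2\le I_1I_2p^2$.

(c) Both quantities have the form $\int k(u)\,d\mu$, where $k$ is even, $k(0)=0$, and $k$ and its derivatives are bounded. The average over signs of $k(u_1+u_2)-k(u_1)-k(u_2)+k(0)$ is a second difference in each of $u_1$ and $u_2$. It is therefore $O(\min(1,u_1^2)\min(1,u_2^2))=O(x_1^2x_2^2)$. ∎

We now assemble yardsticks whose surplus is $\gtrsim I_1I_2$ everywhere. Fix a smooth even function $\psi_0$, nondecreasing on $[0,\infty)$, with $\psi_0(0)=0$ and $\psi_0=1$ on $[1,\infty)$. Put $\psi(t)=\psi_0(t/R_0)$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-R,R]$ and to 0 outside $[-R-1,R+1]$. Define

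$$L(t)=I+(\varphi-I)\psi(t),\qquad U=Q+\lambda L,\qquad X=\varphi+c_0Y,$$

$$g(a,b)=(a+b)^2\chi(a)\chi(b),\qquad G(a,b)=U(a)+U(b)-\gamma Jg(a,b),\qquad\gamma=2K_0\lambda.$$

For large $R_0$ we have $0\le L'\le L\tanh t$ when $t\ge0$. Together with the first formula for $Q$, this shows that

$$U(t)\cosh t\text{ is nondecreasing and }U(t)/\cosh t\text{ is nonincreasing on }[0,\infty).\tag{4}$$

**Lemma 2.** *The constants $R_0$, $\lambda_0\le1$, $R$ and $c_0$ can be chosen so that, for all sufficiently small $\lambda\le1$, we have $G\ge2\lambda I$ and*

$$\mathcal S(V+\lambda_0L)\ge\tfrac{\lambda_0}8I_1I_2,\qquad\mathcal SX\ge\tfrac18I_1I_2,\qquad\mathcal SG\ge\tfrac\lambda8I_1I_2.$$

*Proof.* By symmetry,

$$\int[\psi(t+u_2)-\psi(t)]\,d\mu_2\lesssim R_0^{-2}\int u_2^2\,d\mu_2\lesssim R_0^{-2}I_2.$$

For large $R_0$, Lemma 1(b) therefore gives

$$\mathcal SL(t)\ge\tfrac18I_1I_2+K_0(2\psi(t)-1)J_1J_2.\tag{5}$$

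The first surplus bound follows from Lemma 1(a), with $\lambda_0=2\operatorname{sech}^3R_0/K_0$. The second follows from Lemma 1(b,c) for small $c_0$. The bound $G\ge2\lambda I$ follows from $Q\ge I\operatorname{sech}t$ and $L\ge I$.

Choose $R\ge\max(R_0,2)$ with $2K_0\operatorname{sech}^2(R-1)\le1/16$. If $\max(|a|,|b|)>R+1$, then $g(a,b)=0$, so $\mathcal S(Jg)\le0$. Also $\psi(a)+\psi(b)\ge1$, and the bound on $\mathcal SG$ follows from (5).

Otherwise, put $d=\min(1,a^2+b^2)$. We claim that

$$-\mathcal S(Jg)\ge J_1J_2-\operatorname{sech}^2(R-1)I_1I_2-O(dY_1Y_2).\tag{6}$$

If $d=1$, use $\int g(a+u_2,b+u_2)\,d\mu_2\ge gB_2-O(Y_2)$, its counterpart for $u_1$, Lemma 1(c), and $J\le Y$. If $d<1$, restrict the integral to $|u_2|\le R-1$. This gives

$$\int g(a+u_2,b+u_2)\,d\mu_2\ge(a+b)^2\big(B_2-O(Y_2)\big)+\int_{|u_2|\le R-1}u_2^2\,d\mu_2.$$

The last integral is nonnegative and is at least $J_2-\operatorname{sech}^2(R-1)I_2$. Again Lemma 1(c) gives (6).

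In this region $\mathcal SQ(a)+\mathcal SQ(b)\ge c\,dJ_1J_2$ for a constant $c>0$. Thus

$$\mathcal SG\ge\tfrac{3\lambda}{16}I_1I_2+d\Big[cJ_1J_2-O\big(\lambda\sqrt{I_1I_2J_1J_2}\big)\Big]\ge\big(\tfrac{3\lambda}{16}-O(\lambda^2)\big)I_1I_2.\qquad∎$$

## Accurate messages

Let $\tau(a,b)=\tanh(|a-b|/2)$ and $\alpha=A\rho$, where $A\ge1$. A message is *$\rho$-accurate* if, for all real $a,b,t$,

$$|M(a)-M(b)|\le\rho\,\tau(a,b)\,G(a,b),\tag{7}$$
$$N(t)\le\alpha^2\big(V(t)+\lambda_0L(t)\big),\tag{8}$$
$$W\le K_1\alpha^2X.\tag{9}$$

Since $A$ will be large, (7) holds the signed error to a much tighter standard than (8) sets for the total error. Condition (9) controls rare, very strong evidence.

Accuracy persists when $\rho$ is increased, and a message with $z=x$ is $\rho$-accurate for every $\rho\ge0$. When $\alpha\le1$, accuracy implies

$$|M(t)|\le\rho|y|U(t),\qquad\mathbb E(z-x)^2\le2\alpha^2I,\qquad\mathbb Ez^2\lesssim I,\qquad W\lesssim\alpha^2I.\tag{10}$$

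## Parallel combination

Call $k(u,\delta)$ a *test function* if it and its partial derivatives through order three are bounded by $e^{2|\delta|}$. Put

$$\mathcal Lk=\int[k(u,\delta)-k(u,0)]\,d\mu.$$

**Lemma 3.** *Let $\eta>0$. If $A$ is large enough and $\alpha$ small enough, in terms of $\eta$ alone, then every $\rho$-accurate message satisfies $|\mathcal Lk|\le\eta\alpha I$ for all test functions $k$.*

*Proof.* For even $f$ put $\Theta(f)=\int\delta\,xf(u)\,d\mu$ and $\|f\|=\sup_u|f(u)|\sqrt{\operatorname{sech}u}$. Cauchy–Schwarz and (10) give $|\Theta(f)|\lesssim\alpha I\|f\|$.

Write the odd part of $\partial_\delta k(u,0)$ as $f_k(u)\tanh u$. The Taylor remainder in $\delta$ is $O(\sinh^2\delta)$, so by symmetry

$$\mathcal Lk=\Theta(f_k)+O(\alpha^2I).$$

The functions $f_k$ are uniformly bounded and uniformly Lipschitz. They therefore form a totally bounded family in $\|\cdot\|$.

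The same expansion applies to the integrand of $M(t)$. For $0<t\le1$ it shows, by (10), that

$$f^t(u)=\frac{y\operatorname{sech}t\operatorname{sech}u}{1-x^2y^2}\quad\text{satisfies}\quad|\Theta(f^t)|\lesssim(\rho+\alpha^2)I.$$

Expanding in $y$, we see that the closed span of the $f^t$ contains every $x^{2j}\operatorname{sech}u$. By the Weierstrass theorem it contains all even continuous functions of compact support, and hence every $f_k$.

By total boundedness, each $f_k$ lies within any given distance $\eta'$ of a combination of the $f^t$ whose coefficients have absolute sum at most some $K(\eta')$. Consequently

$$|\mathcal Lk|\lesssim\big[K(\eta')(A^{-1}+\alpha)+\eta'+\alpha\big]\alpha I.$$

Choose $\eta'$ first, and then $A$ and $\alpha$. ∎

**Lemma 4.** *For suitable $A$ and $\rho_0$, the parallel combination of two $\rho$-accurate messages is $\rho$-accurate whenever $\rho\le\rho_0$.*

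*Proof.* Let $F(u,\delta)$ be the $\mu$-integrand of $N(t)$, $M(t)$ or $M'(t)$. Then $F(u,0)=0$, and $F$ and its derivatives through order six are $O(e^{2|\delta|})$, uniformly in $t$. Two applications of Lemma 3 give

$$\int\big[F(u,\delta)-F(u,\delta_1)-F(u,\delta_2)\big]d\mu=\mathcal L_1\mathcal L_2F(u_1+u_2,\delta_1+\delta_2)=O(\eta^2\alpha^2I_1I_2).$$

The left side is $\mathcal SN$, $\mathcal SM$ or $(\mathcal SM)'$, respectively. By Lemma 2 and the accuracy of the two messages,

$$N\le\alpha^2(V+\lambda_0L)-\big(\tfrac{\lambda_0}8-O(\eta^2)\big)\alpha^2I_1I_2,$$

$$|M(a)-M(b)|\le\rho\tau G-\big(\tfrac{\lambda\rho}8-O(A^2\rho^2)\big)\tau I_1I_2.$$

Here we used $\tau\asymp\min(1,|a-b|)$. Choose $\eta$ to obtain (8). This fixes $A$, independently of $\lambda$. A small $\rho_0$ then gives (7).

Finally, $\int\cosh2\delta\,d\mu=B+2W$ is multiplicative, so $\mathcal SW=2W_1W_2\lesssim\alpha^4I_1I_2$. Lemma 2 gives (9) for small $\rho_0$. ∎

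## Sequential combination

A rule can be factored into a chain of strong rules. It therefore suffices to treat $\theta>0$ with $r=1-\theta^2\le r_0\le1/2$. Put

$$t'=\operatorname{artanh}(\theta\tanh t),\qquad s(t)=\sqrt{1+r\sinh^2t}.$$

Then $\sinh t'=\theta\sinh t/s(t)$ and $\cosh t'=\cosh t/s(t)$. Hats will mark quantities belonging to $(\hat x,\hat z)=(\theta x,\theta z)$. The definitions give

$$\hat Q(t)=\frac{\theta^2Q(t')}{s(t)},\quad\hat M(t)=\frac{\theta M(t')}{s(t)},\quad\hat V(t)=\frac{\theta^2V(t')}{s(t)^3},\quad\hat N(t)=\frac{\theta^2N(t')}{s(t)^3},\tag{11}$$

$$d\hat\mu=s(u)\,d\mu,\qquad\sinh\hat\delta=\frac{\theta\sinh\delta}{s(u)s(w)},\qquad\hat\varphi\ge\theta^2(1-\Lambda r)\varphi.\tag{12}$$

Let $m(t)=\min(1,r\sinh^2t)$. We have $1-1/s(t)\ge m(t)/4$ and $L(t)\ge L(t')\ge I$. If $R_0$ is large and $r_0$ small, we also have $\Lambda2^\Lambda r\psi\le m/8$. Hence

$$\hat L(t)\ge\frac{\theta^2L(t')}{s(t)}+\frac{\hat I\,m(t)}8.\tag{13}$$

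The next lemma is the reason for the particular form of (7). It is proved in the appendix.

**Lemma 5.** *Put $U^\circ(t)=\theta^2U(t')/s(t)$. If $\lambda$ is small enough in terms of $A$, then every $\rho$-accurate message with $\alpha\le1$ satisfies*

$$|\hat M(a)-\hat M(b)|\le\rho\,\tau(a,b)\big[U^\circ(a)+U^\circ(b)-\gamma\hat Jg(a,b)\big].$$

We can now introduce the error in the rule.

**Lemma 6.** *Let $(x,z)$ be $\rho$-accurate, where $K_2\varepsilon\le\rho\le\rho_0$ and $0\le\beta\le\varepsilon$. Let $e$ be even under the involution and depend on a fresh seed, with $|e|\le\varepsilon r$ and $|\bar e|\le\beta r$. Then $(\hat x,z^*)=(\theta x,(1+e)\theta z)$ is $\rho^*$-accurate, where*

$$\rho^{*2}=\rho^2+K_2r(\beta\rho+\varepsilon^2).$$

*In particular, exact sequential combination preserves $\rho$-accuracy.*

*Proof.* Stars mark the errors of the new message. Its yardsticks are the hatted ones. Put $\nu=r/(1-\hat z^2)\le1$ and $\xi=w^*-\hat w$. Taylor's formula gives

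$$|\xi|\lesssim\varepsilon\nu|z|,\qquad|\bar\xi|\lesssim(\beta+\varepsilon^2)\nu|z|.\tag{14}$$

Since $\hat W\le W$, (10) and Cauchy–Schwarz give

$$\int|z\sinh\hat\delta|\,d\hat\mu\lesssim\alpha I,\qquad\int z^2\cosh\hat\delta\,d\hat\mu\lesssim I.\tag{15}$$

*Condition (7).* Subtraction and symmetry yield

$$M^*-\hat M=-y\operatorname{sech}t\ \mathbb E\frac{\hat z^2e(1+e)}{1-z^{*2}y^2}-y\int\frac{e\hat z}{1+z^*y}\sinh\hat\delta\operatorname{sech}(\hat w+t)\,d\hat\mu.$$

We have $1\pm z^*y\asymp1\pm\hat zy\gtrsim r+\operatorname{sech}^2t$ and $y'=\operatorname{sech}^2t$. Expanding in $e$, we find that the seed averages of $e/(1\pm z^*y)$ and $e^2/(1\pm z^*y)$ are $O((\beta+\varepsilon^2)(r+m(t)))$, as are their $t$-derivatives. By partial fractions and (15), $M^*-\hat M$ and its derivative are $O((\beta+\varepsilon^2)(r+m(t))I)$.

Its increment between $a$ and $b$ is therefore

$$O\big((\beta+\varepsilon^2)\,\tau\,(r+m(a)+m(b))\,I\big).$$

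By Lemma 5 and (13), $\hat M$ satisfies (7) with a margin of $\rho\tau\lambda\hat I(m(a)+m(b))/8$. For large $K_2$ this absorbs the terms in $m$. Since $\hat G\ge2\lambda\hat I$, the remaining term is covered by increasing $\rho$ by $O(r(\beta+\varepsilon^2)/\lambda)$.

*Condition (8).* The $\mu$-integrand of $N$ has $\delta$-derivative $2\sinh\delta\operatorname{sech}^3(w+t)$, and its second derivative is $O(\cosh\delta\operatorname{sech}^3(w+t))$. Since $\nu=r\cosh^2\hat w\le1$, we have $\nu\operatorname{sech}^2(\hat w+t)\lesssim r+m(t)$. By (14) and (15),

$$N^*(t)-\hat N(t)\lesssim(\beta\alpha+\varepsilon^2)(r+m(t))I.$$

By (11) and (13), $\hat N$ satisfies (8) with a margin of $\alpha^2\lambda_0\hat Im(t)/8$, which absorbs the term in $m$. The remaining term is covered by increasing $\alpha^2$ by $O(r(\beta\alpha+\varepsilon^2))$. For large $K_2$, the stated $\rho^*$ covers both increases.

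*Condition (9).* Write $s=s(u)$ and $d=1-1/(s(u)s(w)^2)$. Then $\nu z^2=1-s(w)^{-2}\le d$ and $\nu\le d+r$. By (14),

$$|\sinh\delta^*|\le(1+O(\varepsilon\nu))|\sinh\hat\delta|+O(\varepsilon\nu|z|).$$

Since $\varepsilon$ is small, squaring and using (12) gives

$$s\sinh^2\delta^*\le\theta^2(1+\nu/8)(1-d)\sinh^2\delta+O(\varepsilon^2\nu z^2s).$$

Next we check that

$$\nu z^2s\lesssim x^2(s-1)+d\sinh^2\delta+rz^2.$$

The first term suffices if $s>2$. The second suffices if $s\le2$ and $|\delta|>1$. In the remaining case $\nu z^2s\le2r\sinh^2w$, which is $O(rz^2)$ if $|w|\le2$ and $O(x^2(s-1))$ otherwise. It follows that

$$W^*\le\theta^2\int(1-\tfrac d2+r)\sinh^2\delta\,d\mu+O(\varepsilon^2)\Big(rI+\int x^2(s-1)\,d\mu\Big).$$

Now $d\ge\max(m(u),m(w))/4$. For small $r_0$, this gives $d\ge2(\Lambda+2)r$ whenever $(u,w)$ lies outside a fixed bounded set. On that set, $\sinh^2\delta\,d\mu\lesssim(z-x)^2d\mathbb P$. Using $\varepsilon\le\alpha$ and the second bound in (10), we obtain

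$$W^*\le\theta^2\big(1-(\Lambda+1)r\big)W+O(\alpha^2)\Big(rI+\int x^2(s-1)\,d\mu\Big),$$

with a constant that does not depend on $K_1$. On the other hand, (12) gives

$$\hat X\ge\theta^2\Big[(1-\Lambda r)X+c_0\int x^2(s-1)\,d\mu\Big].$$

Since $X\ge I$, a large absolute constant $K_1$ gives $W^*\le K_1\alpha^2\hat X$. ∎

## Propagation through a net

We now prove the upper bound in Theorem 1. All constants have been fixed and are absolute. Rules with $\theta_v=0$ may be deleted with their subtrees, along with any branches left without findings. Negating the propositions in suitable subtrees makes every remaining $\theta_v$ positive.

Call a rule *remote* if the product of the certainty factors strictly above it is less than $n^{-2}$. Fix the findings and seeds, and regard the output of (2) as a function of the numbers $e_v$.

Each assessed factor $\tilde\theta=(1+e)\theta$ satisfies $\tilde\theta\le\sqrt\theta$ and $1-\tilde\theta\ge(1-\theta)/2$. Replacing $e_v$ by zero thus changes the summand of rule $v$ in (2) by at most $2\varepsilon$. The map $w\mapsto\operatorname{artanh}(\tilde\theta\tanh w)$ is $\tilde\theta$-Lipschitz, so for a remote rule the output changes by at most $2\varepsilon/n$. We may therefore set all remote errors to zero at a total cost of $2\varepsilon$. The other errors remain the same functions of the findings and seeds.

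Factor each rule into exact steps followed by a last step that carries its error and has

$$r_v=\min\{r_0,(1-\theta_v^2)/2\}.$$

Then $1-\theta_v\lesssim r_v\le\log(1/\theta_v)$. So (3) gives the hypotheses of Lemma 6, with $\beta$ and $\varepsilon$ multiplied by a constant. At a leaf, the exact steps produce a message with $z=x$. Along any path, the $r_v$ of the rules that are not remote sum to at most $D_*=2\log n+1$.

For a large constant $K$, put $\rho(D)=K(\varepsilon+\beta D+\varepsilon\sqrt D)$. Then

$$\frac d{dD}\rho(D)^2\ge2K\beta\rho(D)+K^2\varepsilon^2.$$

Suppose $\rho(D_*)\le\rho_0$. Lemmas 4 and 6 show by induction that each message is $\rho(D)$-accurate, where $D$ is the largest such sum along a path feeding it. At the root, (10) gives

$$\mathbb E(z-x)^2\le2A^2\rho(D_*)^2,$$

as required. If $\rho(D_*)>\rho_0$, the bound follows from $|z-x|\le2$. ∎

## Eliciting certainty factors

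The lower bounds all come from one family of nets.

**Lemma 7.** *Let $n\ge16$ and $\frac14\le\theta_1<\theta_0\le\frac12$. There is a tree with at most $n$ rules for which every estimate based on the findings has error $\gtrsim\min\{1,(\theta_0-\theta_1)\log n\}$, either when all certainty factors equal $\theta_0$ or when all equal $\theta_1$.*

*Proof.* Let $\ell\asymp\log n$ be the largest integer with $\ell16^\ell\le n$. Put $a_i=\theta_i^\ell$, and attach $k=\lfloor a_0^{-2}\rfloor$ chains of length $\ell$ to the root. If $\Sigma$ is the sum of the findings, the exact conclusions in the two nets are $x^{(i)}=\tanh(\Sigma\operatorname{artanh}a_i)$.

In either net, the findings have density at least $(1-a_i^2)^{k/2}\ge1/2$ relative to the uniform law. By the Paley–Zygmund and Chebyshev inequalities, the event

$$\sqrt k/2\le|\Sigma|\le4\sqrt k\tag{16}$$

has uniform probability at least $1/8$. On this event,

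$$|x^{(0)}-x^{(1)}|\gtrsim1-a_1/a_0\gtrsim\min\{1,(\theta_0-\theta_1)\ell\}.$$

Every estimate is at least half this far from one of the two values. ∎

*Lower bounds in Theorem 1.* If $\beta>0$, take $\theta_0=1/2$ and $\theta_1=1/2-\beta/8$. The assessment $1/2$ is admissible in both nets. Lemma 7 gives the term $\beta\log n$, for (2) and for every other procedure.

For the other term, use the net with $\theta_0=1/2$ and independent errors $e_v=\pm\varepsilon'$ with equally likely signs, where $\varepsilon'=\frac12\min(\varepsilon,\ell^{-1/2})$. Chain $j$ is assessed at $a_0\pi_j\le3/4$, where $\pi_j$ is the product of its factors $1+e_v$. We have $\operatorname{Var}\pi_j\asymp\varepsilon'^2\ell$. Bonami's inequality for functions of independent signs, $\|f\|_4^2\le\sum_S3^{|S|}\hat f(S)^2$ [14], gives

$$\|\pi_j-1\|_4^2\le(1+3\varepsilon'^2)^\ell-1\lesssim\varepsilon'^2\ell.$$

Fix findings satisfying (16), so that $|u|\lesssim1$. Let $w$ and $w^\circ$ be the computed root weights for two independent draws of the errors. Their difference is a sum of independent symmetric terms of magnitude $\asymp a_0|\pi_j-\pi_j^\circ|$. Its second moment is $\asymp\varepsilon'^2\ell$, and its fourth moment is $\lesssim(\varepsilon'^2\ell)^2$.

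By Paley–Zygmund, $|w-w^\circ|\gtrsim\varepsilon'\sqrt\ell$ with probability $\gtrsim1$. The same then holds for $|w-u|$, and hence for $|z-x|$. This completes the proof of Theorem 1. ∎

*Proof of the Corollary.* Clip $|\theta|$ to $[\kappa,1-\kappa]$, where $\kappa=\eta^2/(8n)$. Then round $\log(|\theta|/(1-|\theta|))$ to a grid whose spacing is a small multiple of $\eta/\log n$. This uses the stated number of values. By Theorem 1, the squared error in the clipped net is at most $\eta^2/2$.

Clipping changes the joint law by at most $n\kappa/2$ in total variation. The squared error equals $\mathbb E(\sigma-z)^2-\min_f\mathbb E(\sigma-f)^2$, where $\sigma$ is the root and $f$ ranges over $[-1,1]$-valued functions of the findings. It therefore changes by at most $4n\kappa=\eta^2/2$.

Conversely, a rounding with $k$ values identifies two numbers in $[\frac14,\frac12]$ that are at least $1/(4k)$ apart. Now apply Lemma 7. ∎

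## Unbalanced rules

*Proof of Theorem 2(a).* The four conditional probabilities of a rule are

$$\frac{(1\pm\theta^+)\theta^-}{\theta^++\theta^-},\qquad\frac{(1\mp\theta^-)\theta^+}{\theta^++\theta^-}.$$

The assessment changes each by a factor $e^{O(\varepsilon)}$. By the chain rule, the relative entropy between the true and assessed joint laws is $O(n\varepsilon^2)$. This also bounds the mean relative entropy between the two posteriors of the root. Pinsker's inequality gives $\mathbb E(z-x)^2\lesssim n\varepsilon^2$. ∎

*Proof of Theorem 2(b).* Let $k=\lfloor n/2\rfloor$ and $a=k^{-1/2}$. Give the root $\sigma$ exactly $k$ children, each with conditional mean $\iota+a\sigma$. These rules have $\theta^\pm=a/(1\pm\iota)$ and are assessed exactly.

Attach one finding to each child by a balanced rule with factor $\theta$. We compare $\theta=1/2$ with $\theta=1/2-\min(\varepsilon,a)/8$. Both admit the assessment $1/2$. If $j$ findings are positive, the exact weight at the root is

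$$u(\theta)=j\operatorname{artanh}\frac{\theta a}{1+\theta\iota}-(k-j)\operatorname{artanh}\frac{\theta a}{1-\theta\iota}.$$

Put $p=(1+\iota/2)/2$. The event $|j-kp|\le2\sqrt k$ has probability at least $15/16$ under independent Bernoulli$(p)$ findings. In both nets the findings are conditionally independent with success probabilities $p+O(a)$. Their densities relative to this reference law are therefore $\gtrsim1$ on the event.

On the same event, for all $\theta$ between the two values, $j=k(1+\theta\iota)/2+O(\sqrt k)$. Hence $u(\theta)=O(1)$ and

$$u'(\theta)=\frac{ja}{(1+\theta\iota)^2-\theta^2a^2}-\frac{(k-j)a}{(1-\theta\iota)^2-\theta^2a^2}=-\frac{\theta\iota\sqrt k}{1-\theta^2\iota^2}+O(1).$$

When $\iota\sqrt k$ is large, the two exact conclusions differ by $\gtrsim\iota\min\{1,\varepsilon\sqrt k\}$. We finish as in Lemma 7. ∎

## Discussion

*Does the choice of combination function matter?*

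Suppose the rules are balanced and $|\theta_v|\le\theta_*<1$. Theorem 1 then covers any sign-symmetric relative error $\varepsilon$ in the quantities passed along the rules, at the price of a factor $1/(1-\theta_*)$. This includes rounding those quantities to a fixed relative precision.

It also includes any parallel combination that is additive on an odd scale $\Gamma$ with $|\Gamma(c)/\operatorname{artanh}c-1|\le\varepsilon$. To see this, let $c_v$ be the certainty factors of that calculus and put $z_v=\tanh\Gamma(c_v)$. These satisfy (2) with $e_v=O(\varepsilon)$. Such a calculus stays close to probability on nets of size up to exponential in $1/\varepsilon$.

*Does this explain MYCIN's performance?*

It does so only in part. MYCIN's net is not a tree, its sequential rule discards disconfirmed premises, and we have not computed our constants. The results therefore do not certify that system.

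They do identify which mistakes are dangerous in a tree. Errors that treat confirmation and disconfirmation alike accumulate very slowly in a balanced net, even when they are systematic. In the example for Theorem 2, imbalance turns an error of strength into an error in the expected frequency of the findings, and errors of that kind add up across branches.

## Summary and conclusions

For tree-structured nets of $n$ balanced rules, the worst root-mean-square error of a $(\beta,\varepsilon)$-propagation has order $\min\{1,\beta\log n+\varepsilon\sqrt{\log n}\}$, with constants independent of the net. Against systematic errors of assessment, ordinary propagation is optimal up to a constant factor in the worst case. A fixed small error requires $\Theta(\log\log n)$ bits per rule. If a fixed imbalance is allowed, the worst-case amplification of systematic errors rises from $\log n$ to $\sqrt n$.

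## Appendix: the signed error under sequential combination

We prove Lemma 5. The case $\rho=0$ is trivial, so divide $M$ by $\rho$. By symmetry we may assume $a\ge|b|$. We bound $\hat M(a)-\hat M(b)$ from above, since the same argument applies to $-M$.

Write $S_t,C_t,T_t$ for $\sinh t,\cosh t,\tanh t$, and write other arguments as subscripts too. Since $\tau(a,b)=(S_a-S_b)/(C_a+C_b)$, condition (7) gives

$$D(a,b):=(S_a-S_b)(U_a+U_b)-(C_a+C_b)(M_a-M_b)\ \ge\ \gamma J\,\tilde g(a,b),$$

where $\tilde g=(S_a-S_b)g$. Define $D^\circ$ in the same way from $U^\circ$ and $\hat M$. We must show that $D^\circ\ge\gamma\hat J\tilde g$.

Put $\kappa=s(a)/s(b)\ge1$. From (10), (11) and (4),

$$|\hat M_t|\le|T_t|U^\circ_t,\qquad\kappa^2C_bU^\circ_a\le C_aU^\circ_b.\tag{17}$$

Consider the quadratic

$$h(k)=(S_a-kS_b)(kU^\circ_a+U^\circ_b)-(C_a+kC_b)(k\hat M_a-\hat M_b)=h_0+h_1k-h_2k^2,$$

in which $h_0=S_aU^\circ_b+C_a\hat M_b$ and $h_2=S_bU^\circ_a+C_b\hat M_a$. Substitution gives $h(1)=D^\circ(a,b)$ and $h(\kappa)=\theta\kappa D(a',b')$. Therefore

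$$D^\circ(a,b)=\theta D(a',b')+\Xi,\qquad\Xi=(\kappa-1)(h_0/\kappa+h_2).\tag{18}$$

### Nonnegativity

If $b\ge0$, then (17) gives $h_0\ge C_aU^\circ_b(T_a-T_b)\ge\kappa C_bU^\circ_a(T_a-T_b)$. Hence

$$\Xi\ge(\kappa-1)C_b(T_aU^\circ_a+\hat M_a)\ge0,\tag{19}$$

and $D^\circ\ge0$.

If $b=-p<0$, put $d_t=T_tU^\circ_t-\hat M_t$, which is nonnegative for $t\ge0$. Expansion and (17) give

$$D^\circ=(T_a-T_p)(C_aU^\circ_p-C_pU^\circ_a)+(C_a+C_p)(d_a+d_p)\ge2d_a\ge0.\tag{20}$$

This proves the lemma for $a>R+1$, where $g=0$.

### Strict inequality

Now let $a\le R+1$, and put $\omega=(a-b)(a+b)^2$. In this range,

$$U^\circ\asymp I,\qquad\kappa-1\gtrsim r(a^2-b^2),\qquad\tilde g\lesssim\omega.$$

Passing from $(a,b)$ to $(a',b')$ multiplies $a\pm b$ and $S_a-S_b$ by factors $e^{O(r)}$. It changes $\chi(a)\chi(b)$ by $O(r)$. Since $\hat J\le J+rI$,

$$\hat J\tilde g(a,b)\le\theta J\tilde g(a',b')+O(r\omega I).$$

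In view of (18), it is enough to prove that

$$\Xi\ge c\,r\omega I\quad\text{or}\quad D^\circ\ge c\,\omega I,\tag{21}$$

where $c>0$ may depend on $A$ but not on $\lambda$. We then choose $\gamma=2K_0\lambda$ small in terms of $c$.

Suppose first that $b=-p<0$. Then $h_0\ge0$ and $h_2=C_p[U^\circ_a(T_a-T_p)-d_a]$. If $d_a\le\frac12U^\circ_a(T_a-T_p)$, then $h_2\gtrsim(a+b)I$, and the first alternative holds. Otherwise (20) gives the second.

Suppose next that $b\ge0$. Put $Z_t=M_t+T_tU_t$, which is nonnegative for $t\ge0$. Before normalization, symmetry gives

$$M(t)=-y\operatorname{sech}t\ \mathbb E\frac{(z-x)z}{1-z^2y^2}.$$

By (10) and Cauchy–Schwarz, it follows that $|Z''|\lesssim AI$ on $[0,R+1]$.

Let $\zeta>0$ be small in terms of $A$. If $Z_{a'}\ge\zeta^2a'I$, then (19) gives the first alternative, because $T_aU^\circ_a+\hat M_a=\theta Z_{a'}/s(a)$.

If $Z_{a'}<\zeta^2a'I$, we claim that

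$$Z_{a'}-Z_{b'}\lesssim A\zeta(a'-b')I.\tag{22}$$

When $a'-b'\ge\zeta a'$, this follows from $Z_{b'}\ge0$. Otherwise, note that $Z'\le\zeta I$ somewhere in $[(1-\zeta)a',a']$, because $Z\ge0$. The bound on $Z''$ then gives $Z'\lesssim A\zeta I$ throughout that interval, which contains $b'$.

By (4), $U_{b'}\le e^{a'-b'}U_{a'}$. Equivalently, $U_{b'}-U_{a'}\le\tau'(U_{a'}+U_{b'})$, where $\tau'=\tau(a',b')$. Therefore

$$\frac{D(a',b')}{C_{a'}+C_{b'}}=\tau'(U_{a'}+U_{b'})+T_{a'}U_{a'}-T_{b'}U_{b'}-(Z_{a'}-Z_{b'})\ge(T_{a'}-T_{b'})U_{a'}-(Z_{a'}-Z_{b'}).$$

For small $\zeta$, (22) makes the right side $\gtrsim(a-b)I\gtrsim\omega I$. By (18) and (19), the second alternative in (21) holds. ∎
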